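# List Decoding for the Coin Weighing Problem: Optimal Algorithms for Every Fraction of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coin weighing problem an unknown subset of $n$ coins is counterfeit, and a weighing reports the number of counterfeit coins in a chosen set. We study non-adaptive algorithms when an adversary replaces or erases a fraction $\tau$ of the answers. Exact recovery is known to be impossible for $\tau>1/4$.

We show that list decoding is possible for every fixed $\tau<1$. For every fixed $\epsilon>0$ and all large $n$, we construct at most
$$\frac{2+\epsilon}{1-\tau}\cdot\frac{n}{\log_2 n}$$
weighings from whose corrupted answers all consistent sets of coins can be listed. Construction and decoding are deterministic and take polynomial time. The list has polynomial size, and constant size when $\tau<1/2$. The constant $2/(1-\tau)$ and the threshold $1/2$ are both optimal.

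With $2\tau$ in place of $\tau$ in the number of weighings, the construction classifies all but fewer than $(1-2\tau)^{-2}$ coins correctly for fixed $\tau<1/2$, and all coins for fixed $\tau<1/4$.

## 1 Introduction

Let $v\in\{0,1\}^n$ be a hidden vector. A non-adaptive algorithm chooses a matrix $M\in\{0,1\}^{k\times n}$, whose rows are the *queries*, and receives a corrupted copy $y$ of $Mv$. An *error* replaces an answer by an arbitrary integer. An *erasure* replaces it by "?". The adversary knows both $M$ and $v$.

Without noise the optimal number of queries is $(2+o(1))n/\log n$. The lower bound is due to Erdős and Rényi [7]. Matching constructions are due to Lindström [15] and to Cantor and Mills [5].

Bshouty and Mazzawi [4, Theorem 2] gave a polynomial time algorithm with $O(n/(\epsilon\log n))$ queries that tolerates on the order of $n^{1-\epsilon}$ arbitrarily placed errors and erasures. This is a vanishing fraction of the answers. Bshouty [3] showed that exact recovery is impossible when the error fraction $\tau$ exceeds $1/4$, and that $O(n/\log n)$ queries suffice non-constructively below $1/4$.

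The best published bounds we know are those of Erdoğan, Maringer and Polyanskii [6]. For exact recovery they prove a lower bound of $(2-o(1))n/((1-2\tau)\log n)$. Their random construction for $\tau<1/4$ is larger by a factor of $\log 3$. Their polynomial time construction, which builds on [3], uses $O(n/\log\log n)$ queries and requires $\tau<1/16$.

We go past the barrier of $1/4$ by allowing a list of answers. Let $\operatorname{agr}(x,y)$ be the fraction of coordinates in which $Mx$ equals $y$, and put
$$\mathcal L_\alpha(y)=\{v\in\{0,1\}^n:\operatorname{agr}(v,y)\ge\alpha\}.$$
If at most a fraction $\tau$ of the answers is corrupted, then $\mathcal L_{1-\tau}(y)$ contains the hidden vector. Our main result is the following.

**Theorem 1.** *Fix $0<\alpha\le1$ and $\epsilon>0$. For all large $n$ one can construct, in deterministic polynomial time, a matrix $M\in\{0,1\}^{k\times n}$ with*
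$$k\le\frac{(2+\epsilon)\,n}{\alpha\log n}$$
*and the following properties.*

*(a) For every $y$, the list $\mathcal L_\alpha(y)$ can be computed in deterministic polynomial time.*

*(b) Every such list is covered by $O(1)$ Hamming balls of radius $O(1)$. If $\alpha>1/2$, it has size $O(1)$.*

*(c) If $v,v'\in\{0,1\}^n$ and $Mv$, $Mv'$ agree in at least $\alpha k$ coordinates, then $v$ and $v'$ differ in fewer than $1/\alpha^2$ entries. If $\alpha>1/2$, then $v=v'$.*

The hidden constants and the exponent of the running time depend on $\alpha$ and $\epsilon$, and they are very large. When a single output is required, we obtain the following.

**Theorem 2.** *Fix $0\le\rho<1$ and $\epsilon>0$. For large $n$ there is a deterministic non-adaptive polynomial time algorithm with $k\le(2+\epsilon)n/((1-\rho)\log n)$ queries that has the following guarantee. If there are $e_1$ errors and $e_2$ erasures with $2e_1+e_2\le\rho k$, its output differs from $v$ in fewer than $(1-\rho)^{-2}$ entries. If $\rho<1/2$, the output is $v$.*

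Taking $\rho=2\tau<1/2$ matches the lower bound of [6] in polynomial time. Theorem 1 is also tight.

**Theorem 3.** *Fix $0<\alpha\le 1$ and let $M\in\{0,1\}^{k\times n}$.*

*(a) If all lists $\mathcal L_\alpha(y)$ have size $2^{o(n)}$, then $k\ge(2-o(1))n/(\alpha\log n)$.*

*(b) If $\alpha<1/2$, then some list has size at least $(1/2-\alpha)n$, whatever the value of $k$.*

We do not treat the variants in [4] where the number of counterfeit coins is bounded in advance.

The proof uses several known ideas.

- Decoding integers digit by digit with a code over a small field appears in [4, Lemma 9].
- Spreading symbols along an expander is due to Alon, Edmonds and Luby [1].
- Stitching local lists on an expander follows Srivastava and Tulsiani [16] and Jeronimo and Singh [12]. We implement it by subspace enumeration, as in [2].
- The tree argument in Lemma 10 is in the spirit of Gopalan, Guruswami and Raghavendra [9].
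- Lemma 8 is related to the disjoint recovery sets of PIR codes [8].

### 1.1 Applications

The columns of $M$ form a signature code for the binary adder channel with $n$ users, any subset of whom may be active [4, 6]. Theorem 1 determines the optimal length of such a code under list decoding, to first order, for every fixed fraction of corrupted output symbols.

If a few reliable queries are available afterwards, the list can be resolved. For fixed $\tau<1/2$, a constant number of reliable single-coin queries distinguishes all its members.

## 2 Preliminaries

Logarithms are to base 2, and $1_R$ is the indicator vector of a set $R$. The *density* of a subset is its size divided by the size of the universe. We use the following form of the Johnson bound.

**Lemma 4.** *A family of sets of density at least $\eta$, whose pairwise intersections have density at most $\eta^2/2$, has fewer than $2/\eta$ members.*

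*Proof.* Suppose there are $L$ sets, and let $\mu\ge L\eta$ be the average number of sets containing a point. By Cauchy–Schwarz, $\mu^2-\mu\le L(L-1)\eta^2/2$. If $L\eta\ge2$, the left side is at least $L^2\eta^2/2$, a contradiction. ∎

For a regular bipartite multigraph, let $\lambda$ be the second singular value of its normalized adjacency matrix. Given a subset of one side, Chebyshev's inequality shows that all but a fraction $\lambda^2/\gamma^2$ of the vertices on the other side see that subset with its true density, up to $\pm\gamma$. We call this *mixing*. Powers of the Margulis–Gabber–Galil graph give the following.

**Lemma 5** ([11, Theorem 8.2]). *If $m$ is a square and $\Delta$ is a power of 8, one can construct permutations $\Gamma_1,\dots,\Gamma_\Delta$ of $[m]$ such that the bipartite graph with edges $(u,\Gamma_i(u))$ has $\lambda^2\le\Delta^{-1/9}$.*

Suppose a list of symbols is given for each coordinate of a code. A codeword *hits* a list if its symbol belongs to that list, and *misses* it otherwise.

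**Lemma 6** ([10], [14, Theorem 3.1]). *For all $\gamma>0$ and $L$ there are $s_0,L^*$ with the following property. Fix $s\ge s_0$. Let $P>s\Delta$ be prime, $\Sigma=\mathbb F_P^s$, and $\Delta_0\le(1-2\gamma)\Delta$. The folded Reed–Solomon code $\Sigma^{\Delta_0}\to\Sigma^\Delta$ is $\mathbb F_P$-linear and has relative distance greater than $2\gamma$. Given lists of size at most $L$, at most $L^*$ codewords miss at most $\gamma\Delta$ lists. They can be found deterministically in time $P^{O(1)}$.*

The deterministic algorithm searches the constant-dimensional subspace produced in [10]. We also need two standard code families.

**Lemma 7.** *(a) For all $\eta,\beta>0$ and $L$, and every sufficiently large fixed prime $p$, there are $\mathbb F_p$-linear codes of every dimension $r$, length $O(r)$ and relative distance at least $1-\beta$. They can be constructed in polynomial time. Given lists of size at most $L$, all codewords hitting an $\eta$ fraction of them can be found in polynomial time.*

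*(b) For a fixed prime $p$ and any $e\le n$, one can construct a matrix $T$ over $\mathbb F_p$ with $n$ columns and $O(e\log n)$ rows such that any $x$ of weight at most $e$ can be recovered from $Tx$ in polynomial time.*

For (a), concatenate a low-rate Reed–Solomon code with a Gilbert–Varshamov code of logarithmic length. Exhaustive search and Lemma 4 give inner lists of constant size, and Sudan's algorithm [17] decodes the outer code. For (b), use a BCH code.

## 3 Lower Bounds

*Proof of Theorem 3.* (a) Let $v$ be uniformly random, and erase all but the first $\lceil\alpha k\rceil$ answers. The remaining answers confine $v$ to $2^{o(n)}$ values, so their entropy is at least $n-o(n)$. Each answer is binomial and has entropy at most $\frac12\log n+O(1)$. The bound follows.

(b) Let $y_i$ be a most frequent entry of row $i$. The average agreement of the $n$ unit vectors with $y$ is at least $1/2$. Hence at least a fraction $1/2-\alpha$ of them have agreement at least $\alpha$. ∎

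## 4 Building Blocks

### 4.1 Weighted Queries

For a prime $q$ and $t\le q$, let $U_{q,t}$ be the $q^2\times tq$ incidence matrix between the points of $\mathbb F_q^2$ and the lines of slopes $0,\dots,t-1$.

**Lemma 8.** *Let $w$ be a $q^2\times n$ matrix with entries in $\{0,\dots,t\}$ whose rows have disjoint supports. One can construct a $(0,1)$-matrix $Z$ such that $U_{q,t}Z-w$ is a $(0,1)$-matrix. A zero column of $w$ gives a zero column of $Z$.*

*Proof.* Suppose a column of $w$ has the value $u>0$ at the point $b$. Let the corresponding column of $Z$ indicate the $u$ lines through $b$ with slopes $0,\dots,u-1$. These lines cover $b$ exactly $u$ times and every other point at most once. ∎

Thus, once the short vector $Zv$ is known, each weighted query is simulated by one ordinary query.

### 4.2 A Sparse Outer Code

**Lemma 9.** *Fix $0<\gamma\le1/100$ and $L$. Fix $s$ sufficiently large in terms of $\gamma$ and $L$, and fix $0<\kappa\le1/100$. Let $n$ be large, let $n^{2\kappa}\le P\le n$ be prime, and let $\Sigma=\mathbb F_P^s$ and $\sqrt n\le K\le n$. One can construct an $\mathbb F_P$-linear map $E:\Sigma^K\to\Sigma^{K'}$, with $K\le K'\le(1+10\gamma)K$, such that:*

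1. *Each output symbol depends on $O(n^{4\kappa})$ input symbols, and each input symbol affects $O(n^{4\kappa})$ output symbols.*
2. *Given $K'$ lists of size at most $L$, a polynomial time algorithm returns $O(1)$ vectors. Every $u$ for which $E(u)$ misses at most $\gamma^6K'$ lists differs from one of them in $O(n^{1-\kappa/9})$ symbols.*
3. *If all lists are contained in $\{0\}$, the algorithm returns only $0$.*

*Proof.* Let $\Delta\in[n^\kappa,8n^\kappa)$ be a power of 8. Put $\Delta_0=\lfloor(1-2\gamma)\Delta\rfloor$ and $\Delta_1=\lceil\Delta/(1-2\gamma)\rceil$.

On the graph of Lemma 5 define $E_m:\Sigma^{m\Delta_0}\to\Sigma^{m\Delta_1}$ as follows. Each right vertex encodes $\Delta_0$ input symbols into $\Delta$ symbols by Lemma 6, and writes them on its edges. Each left vertex then encodes its $\Delta$ edge symbols into $\Delta_1$ output symbols.

Let $E=E_{m'}\circ E_m$, where each input is padded with zeros to the least admissible length. The padding is an $o(1)$ fraction. The bound on $K'$ and property 1 follow.

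*Decoding $E_{m'}$.* Apply Lemma 6 at every left vertex. Say that a vertex *fails* if its true local word is not found. At most a fraction $\gamma^5$ of the left vertices fail. The left lists give a list of constant size for each edge, so we can apply Lemma 6 at the right vertices too. At most a fraction $\gamma^4$ of these fail. Pad all vertex lists with the zero word to a common constant size $\ell$.

Let $X$ be the matrix whose entry at $((a,i),(b,j))$ is $1/\Delta$ times the number of edges from $a$ to $b$ on which candidate $i$ of $a$ equals candidate $j$ of $b$. It is entrywise at most the tensor product of the normalized adjacency matrix with the $\ell\times\ell$ all-ones matrix. Hence $\|X\|\le\ell$, and for $t=\lceil9/\kappa\rceil$,
$$\operatorname{tr}\big((XX^T)^t\big)\le\ell^{2t}(1+m'\lambda^{2t})\le2\ell^{2t}.$$
So only $O(1)$ singular values exceed $\theta=\gamma^4/6$. In polynomial time we can therefore compute a matrix $X'$ of rank $O(1)$ with $\|X-X'\|\le2\theta$.

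Let $g$ indicate one true candidate at each right vertex that did not fail. Take a $\theta\sqrt{m'}$-net, of constant size, of the ball of radius $(\ell+1)\sqrt{m'}$ in the column space of $X'$. Some net point $f$ satisfies $\|f-Xg\|_2\le3\theta\sqrt{m'}$. We try every net point, and at each left vertex $a$ choose the candidate $i$ that maximizes $f(a,i)$.

Put $\delta_a=\max_i|(f-Xg)(a,i)|$; its average over $a$ is at most $3\theta$. Let $\mu_a$ be the fraction of edges at $a$ that lead to failed vertices. The value $(Xg)(a,i)$ is at most the fraction of edges on which candidate $i$ is correct. For the true candidate it equals $1-\mu_a$. So if $a$ did not fail, the chosen candidate is wrong on at most a fraction $\mu_a+2\delta_a$ of its edges.

In total, at most a fraction $\gamma^5+\gamma^4+6\theta\le3\gamma^4$ of the edges is wrong. Unique decoding at the right vertices, up to relative radius $\gamma$, now gives the output of $E_m$ with at most a fraction $4\gamma^3$ of errors.

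*Decoding $E_m$.* Unique decoding at the left vertices fails on at most a fraction $4\gamma^2\le\gamma/2$ of them. By mixing, unique decoding at the right vertices then fails on a fraction $O(\lambda^2)=O(n^{-\kappa/9})$. This proves property 2.

If all input lists are contained in $\{0\}$, the distance of the local codes makes every local candidate zero. This proves property 3. ∎

### 4.3 Encoding by Colorings

For a coloring $g:[n]\to[W]$ and $x\in\mathbb Z^n$, let $g[x]\in\mathbb Z^W$ be the vector of sums of $x$ over the color classes. A map between vectors over $\mathbb Z/p^a$ is *causal* if, for every $i\le a$, its output modulo $p^i$ depends only on its input modulo $p^i$.

**Lemma 10.** *For all $\eta>0$ and $L$ there are $W$ and $\Lambda$ such that the following holds for every sufficiently large fixed prime $p$ and some constant $c=c(p,\eta,L)$. Let $T$ be an $r\times n$ matrix with entries in $\{0,\dots,p-1\}$. Let $r\log^cn\le m\le n$ and $p^a\le n$.*

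*In polynomial time one can construct colorings $g_1,\dots,g_m:[n]\to[W]$ and $\Lambda$ causal maps, each computable in polynomial time. Each map takes vectors $u_{j,l}\in(\mathbb Z/p^a)^W$, for $j\in[m]$ and $l\in[L]$, returns a vector in $(\mathbb Z/p^a)^r$, and sends $0$ to $0$.*

*For every $x\in\mathbb Z^n$ and $i\le a$, suppose that at least $\eta m$ indices $j$ have some $l$ with $u_{j,l}\equiv g_j[x]\pmod{p^i}$. Then one of the maps returns a vector congruent to $Tx$ modulo $p^i$.*

*Proof.* We first treat a single code. Let $G$ be an integer matrix whose rows are grouped into symbols. Suppose that modulo $p$ it has relative distance at least $1-\eta^2/(2L^2)$, and that the codewords hitting an $\eta$ fraction of given lists of size $L$ can be found efficiently. Dividing a nonzero message by the largest possible power of $p$ shows that $G$ has the same distance modulo every $p^i$.

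Call a message modulo $p^i$ *popular* if its encoding hits an $\eta$ fraction of the input lists modulo $p^i$. Under reduction, the popular messages for $0\le i\le a$ form a tree. Level $i$ depends only on the input modulo $p^i$.

The children of a node at level $i$ can be computed. Keep the list entries that match its encoding modulo $p^i$, subtract that encoding, divide by $p^i$, and decode modulo $p$.

Associate with each leaf the set of pairs $(j,l)$ that it matches. These sets have density at least $\eta/L$. By the distance of $G$, their pairwise intersections have density at most $\eta^2/(2L^2)$. By Lemma 4 there are fewer than $2L/\eta$ leaves.

A path in the tree is therefore described by a bounded sequence of bounded choices, one at each branching node. Each such sequence defines a causal map: follow the path, and fill in zero digits if it cannot be continued. The number of these maps depends only on $\eta$ and $L$. Every popular message is produced, to its own precision, by one of them. On the zero input only zero is popular.

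We now concatenate four codes. The first three are from Lemma 7(a), with entries lifted to $\{0,\dots,p-1\}$.

1. Encode the rows of $T$. This gives $O(r)$ integer rows with entries $O(n)$.
2. Split each resulting row into its $O(\log n)$ binary digit rows, and encode these. The new rows have entries $O(\log n)$.
3. Repeat step 2. The new rows have entries in $\{0,\dots,Y\}$, where $Y=O(\log\log n)$.
4. For each resulting row $w$, take the colorings $\phi\circ w$ for all maps $\phi:\{0,\dots,Y\}\to[W]$.

Step 4 is a linear code whose message consists of the sums of $x$ over the level sets of $w$. Its relative distance modulo $p$ is at least $1-1/W$. Indeed, fix the colors of all levels except one with a nonzero sum; at most one color for that level makes the symbol zero. This code is decoded by exhaustive search.

There are $r\log^{O(1)}n$ colorings. Repeat all of them equally often and add fewer than $\eta m/2$ arbitrary ones to obtain $m$.

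Decode from step 4 back to step 1. At each step a linear function of the decoded message gives the value $w\cdot x$ of the row above it. If a fraction $\eta'$ of the symbols is hit, then at least a fraction $\eta'/2$ of the codes at that step have agreement at least $\eta'/2$. So the single-code argument applies four times, with thresholds and list sizes that depend only on $\eta$ and $L$. Choose $W$ large enough for step 4, and $p$ large enough for the other steps. Compositions of causal maps are causal. ∎

### 4.4 A Matrix of Constant Size

Let $N=q^2$ and $H=[\,U_{q,t}\mid F\,]$, where $F\in\{0,1\}^{N\times A}$. Then $H$ has $d=tq+A$ columns. A set $S$ of rows *determines* $j\in[A]$ modulo $p^a$ if the unit vector of the $j$th column of $F$ lies in the $\mathbb Z/p^a$-span of these rows of $H$.

**Lemma 11.** *For every $\beta>0$ there are $C$ and $p_0$ with the following property. Fix $\gamma>0$, $A$, $t$ and a finite set $\mathcal P$ of primes that are at least $p_0$. For every sufficiently large prime $q$, and then for any exponents $a_p\ge1$, there is an $F$ such that:*

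1. *For each $p\in\mathcal P$, every set of at least $\beta N$ rows determines all but at most $C$ indices modulo $p^{a_p}$.*
2. *A random row of $F$ is within total variation distance $\gamma$ of uniform on $\{0,1\}^A$.*

*Proof.* Choose $F$ uniformly at random. Property 2 holds with probability $1-o(1)$ as $q\to\infty$.

Fix $p$ and write $a=a_p$. Every submodule of $(\mathbb Z/p^a)^d$ has a generating set of size at most $d$. By Nakayama's lemma, any set $S$ of rows has the same span as some subset $S_0$ of size at most $d$.

Fix $S_0$ and condition on its rows. Suppose that it leaves more than $C$ indices undetermined. Let $g_j$ be the image of the $j$th unit vector in the quotient by the span of $S_0$. At least $C$ of the $g_j$ are nonzero, and each nonzero one has order at least $p$. By Fourier inversion on the quotient and Hölder's inequality, any other row lies in the span with probability at most
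$$\mathbb E_\chi\prod_j\Big|\frac{1+\chi(g_j)}2\Big|\le\max_{j:\,g_j\ne0}\mathbb E_\chi\Big|\frac{1+\chi(g_j)}2\Big|^C\le\frac1p+O(C^{-1/2}).$$
The last step holds because $\chi(g_j)$ is uniform on the roots of unity whose order divides that of $g_j$. Choose $C$ and $p_0$ so that this bound is at most $\beta/4$.

The other rows are independent. By Hoeffding's inequality, at least $\beta N/2$ of them lie in the span with probability at most $e^{-\beta^2N/8}$. For large $q$ we have $d\le\beta N/2$, and there are only $e^{O(q\log q)}$ choices of $S_0$. A union bound over $S_0$ and $p$ proves property 1. ∎

## 5 Polynomial Time Algorithm

In this section we prove Theorem 1. We encode $v$ into weighted queries that carry almost $\frac12\log n$ bits each, and simulate them by Lemma 8. The simulation needs side information. It cannot be requested by a few separate queries, because the adversary could destroy all of those. We therefore superimpose it on all the queries.

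The decoder first reads the side information from residues of the answers modulo several prime powers. It then approximates $v$, and finally corrects the remaining entries. We refer to the indices in $[n]$ as coins.

### 5.1 The Queries

**Constants.** They are chosen in the following order.

- Take $\gamma\le\alpha^2/100$ small in terms of $\alpha$ and $\epsilon$. If $\alpha>1/2$, require also $1/2+4\gamma<\alpha$.
- Put $\beta=\gamma^2/2$ and take $C$ from Lemma 11.
- Put $J_0=\lceil2/\gamma\rceil$ and $J=\lceil2J_0/\gamma\rceil$. Let $h$ be a multiple of $J$ that is large in terms of $\gamma$, $C$ and $J$.
- Take $W$ and $\Lambda$ from Lemma 10, with $\eta=\gamma/4$ and $L=\lceil2h/\gamma\rceil^2$.
- Let $\mathcal P$ consist of $J$ odd primes large enough for Lemmas 10 and 11. Put $t_0=\max\mathcal P$ and $A=(h+1)hW^2$.
- Take a prime $q$ large enough for Lemma 11, with $N=q^2\ge\gamma^{-9}$ and $d=t_0q+A\le\gamma^8N/2$.
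- Let $D_0\ge\gamma^{-81}$ be a power of 8, and put $D=D_0N$.
- Let $s'$ be large enough for Lemma 9 to apply with $s=\lfloor(\alpha-6\gamma)Ds'\rfloor$ and the list size in Section 5.3. That list size does not depend on $s'$. Put $\kappa=\gamma/(20Ds')$.

Now let $n$ be large. For $p\in\mathcal P$, let $a_p$ be least with $p^{a_p}\ge n^\gamma$. Find the matrix $H=[\,U_{q,t_0}\mid F\,]$ of Lemma 11 by exhaustive search. Choose primes $P$ and $Q$ with
$$\tfrac12n^{(1/2-4\gamma)/(Ds')}\le P\le n^{(1/2-4\gamma)/(Ds')},\qquad n^{1/2-\gamma}\le Q\le2n^{1/2-\gamma}.$$
Put $t=\lfloor n^{1/2-2\gamma}\rfloor$, $r=\lfloor n^{5\kappa}\rfloor$ and $B=Pr$.

**Step 1: symbols.** Cut the hidden vector into chunks of $\lfloor\log P\rfloor$ entries. Map a chunk $(x_0,x_1,\dots)$ to $\sum_i2^ix_i\bmod P$. Group these values into elements of $\Sigma=\mathbb F_P^s$ and apply $E$ from Lemma 9.

We obtain $K'\le(1+11\gamma)n/(s\log P)$ symbols. Each is a linear function of at most $r$ coins, called its *support*. Each coin lies in at most $r$ supports.

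**Step 2: rows and blocks.** Let $m$ be the least square with $mN^2\ge K'+\sqrt n$. Take two copies of $[m]\times\mathbb F_N\times\mathbb F_N$, whose elements we call *positions* and *rows*. Using Lemma 5, join position $(u,\xi,c)$ to row
$$(\Gamma_i(u),\ \xi',\ \xi\xi'-c)\qquad\text{for all } i\in[D_0],\ \xi'\in\mathbb F_N.$$
This $D$-regular graph is the tensor product of the graph of Lemma 5 with a point–line incidence graph on $\mathbb F_N^2$. In the latter, two points have one common neighbor if their first coordinates differ and none otherwise, which gives $\lambda^2\le1/N$. So the product has $\lambda^2\le\gamma^9$.

A *cluster* is a set of $N$ positions with the same first two coordinates. A *block* is such a set of rows. The edges split into perfect matchings between a cluster and a block. There are $D$ matchings at each cluster and at each block; number them at both ends. A position is joined to at most one row of any block.

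Place the symbols at distinct positions so that any two positions adjacent to a common block have disjoint supports. This can be done greedily, since at each step only $O(r^2)<\sqrt n$ free positions are forbidden. Unused positions hold zero. The support of a row is the union of the supports of its neighbors. Thus the rows of a block have disjoint supports.

**Step 3: weights.** In Section 5.3 we choose linear maps $\Phi_{c,e}:\Sigma\to\mathbb F_P^{s'}$ for $c\in\mathbb F_N$ and $e\in[D]$. A position with last coordinate $c$ sends $\Phi_{c,e}$ of its symbol along the $e$th matching of its cluster.

Each row receives $Ds'$ linear forms in the coins. Order them by the numbering of the matchings at its block. Lift their coefficients to $\{0,\dots,P-1\}$, obtaining vectors $f_0,\dots,f_{Ds'-1}$. The *weighted query* of the row is
$$w=\sum_jB^jf_j.$$
Its entries are smaller than $B^{Ds'}\le n^{1/2-3\gamma}$.

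**Step 4: layers and panels.** The support of a block meets those of $O(r^2)\le n^\gamma$ other blocks. Greedily form *layers*, each consisting of $hQ^2$ blocks with disjoint supports, until only $O(n^{1-\gamma})$ blocks remain. There are $\Theta(n^{2\gamma}/\log n)$ layers.

Divide the layers into $\mu=\lceil3h\ln n\rceil+1$ equal *groups*. Discard the leftover blocks and layers, which contain an $o(1)$ fraction of the rows.

Split each layer into $h$ *panels* of $Q^2$ blocks, and assign each prime in $\mathcal P$ to $h/J$ of these panels. The *region* $R_\pi$ of a panel $\pi$ is the union of its supports. Let $R_0$ be the set of coins in no region of the layer.

**Step 5: ordinary queries.** Consider a panel $\pi$ with prime $p$, and write $a=a_p$. Index its blocks by $z\in\mathbb F_Q^2$, and the rows in a block by $b\in\mathbb F_q^2$. For each $b$, apply Lemma 8 to the rows $p^{a-1}w_{z,b}$, whose entries are at most $t$. This gives $(0,1)$-vectors
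$$w'_{z,b}=(U_{Q,t}Z_b)_z-p^{a-1}w_{z,b}.$$
For different $b$ their supports are disjoint. So for each $z$ we can apply Lemma 8 again, to the rows $pw'_{z,b}$. This gives $(0,1)$-vectors supported in $R_\pi$:
$$w''_{z,b}=(U_{q,t_0}Z'_z)_b-pw'_{z,b}.$$

In Step 6 we partition $[n]\setminus R_\pi$, separately for each block, into $A$ possibly empty *atoms* $X_1,\dots,X_A$. The query of row $(z,b)$ is
$$w''_{z,b}+\sum_jF_{b,j}1_{X_j}.$$
This is a $(0,1)$-vector. These queries are the rows of $M$.

Let $Z_\pi$ be the matrix obtained by stacking the $Z_b$. It has $NtQ=O(n^{1-3\gamma})$ rows and is supported in $R_\pi$. The *side information* of a vector $x$ is $\sigma_\pi=Z_\pi x$. Then
$$(Mx)_{z,b}=(H\zeta_z)_b-p\,I_{z,b}(\sigma_\pi)+p^a\,w_{z,b}\cdot x.\tag{1}$$
Here $I_{z,b}$ is a known integer linear form, and $\zeta_z\in\mathbb Z^d$ consists of $Z'_zx$ followed by the sums of $x$ over the atoms.

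**Step 6: atoms.** Assign to each coin a word in $[h]^\mu$ so that two words agree in at most $2\mu/h$ places. A random word violates this condition with a given word with probability at most $e^{-\mu/(3h)}<1/n$. So greedy search through the polynomially many words succeeds. In the $j$th group, the $j$th letters partition the coins into $h$ *cells*.

We use Lemma 10 in two ways.

- For each panel $\pi'$ and each $p\in\mathcal P$, apply it to $Z_{\pi'}$ modulo $p^{a_p}$. This gives colorings $g_z^{\pi',p}$ indexed by $z\in\mathbb F_Q^2$.
- Let $T_p$ be the matrix of Lemma 7(b) for weight $2n^{1-\kappa/10}$. In each group, apply the lemma to $T_p$ modulo $p$. This gives colorings $g^p_{l,z}$ indexed by the $\Theta(n/\log^2n)$ pairs consisting of a layer $l$ of the group and a point $z$.

In both cases there are enough indices for the lemma to apply.

Consider block $z$ of a panel $\pi$ with prime $p$ in layer $l$. The atom of a coin $i\notin R_\pi$ is specified by four labels:

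- the index $\pi'$ with $i\in R_{\pi'}$, possibly $0$;
- the color $g_z^{\pi',p}(i)$, taken to be $1$ if $\pi'=0$;
- the cell of $i$;
- the color $g^p_{l,z}(i)$.

**The number of queries.** Since $s\ge(\alpha-7\gamma)Ds'$,
$$k\le mN^2\le\frac{(1+12\gamma+o(1))\,n}{(\alpha-7\gamma)(1/2-4\gamma)\log n}\le\frac{(2+\epsilon)n}{\alpha\log n}$$
for small $\gamma$.

### 5.2 Recovering the Side Information

Replace erasures and answers outside $[-n,n]$ by $0$. This cannot lower the agreement of any candidate.

All computations below depend only on $y$. To analyze them, fix $x\in\{-1,0,1\}^n$; signed vectors will be needed for parts (b) and (c). A row is *correct* if its answer equals the corresponding entry of $Mx$. A block is *good* if at least $\gamma N$ of its rows are correct. A panel is *good* if at least a fraction $\gamma$ of its blocks are good.

**Lemma 12.** *In polynomial time one can compute, for every panel, a nonempty list of at most $\Lambda_1$ integer vectors, where the constant $\Lambda_1$ does not depend on $s'$. For every $x$ and every layer, all but at most $\gamma h$ of the good panels $\pi$ have $\sigma_\pi$ in their lists. If $y=0$, all listed vectors are zero.*

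*Proof.* Fix a layer and a prime $p\in\mathcal P$, and write $a=a_p$.

*Centers.* Let $\pi$ be a panel with prime $p$, and let $\varphi$ be a guess for $\sigma_\pi$ modulo $p^a$. The *corrected answers* are $y_{z,b}+pI_{z,b}(\varphi)$.

For $0\le i<a$, let $\mathcal F_i(z)$ be the family of sets of at least $\gamma N$ rows of block $z$ on which the corrected answers are congruent modulo $p^{i+1}$ to $H\zeta'$ for some $\zeta'$. This family depends only on $\varphi\bmod p^i$, and it shrinks as $i$ grows.

By a fixed greedy rule, choose a maximal subfamily whose pairwise intersections have size at most $\beta N$. Its members are the *centers*. By Lemma 4 there are fewer than $2/\gamma$ of them. For each center $S$ and each atom determined by $S$, fix a linear formula modulo $p^a$ that expresses the atom's coordinate in terms of the rows in $S$. Use the zero formula for the other atoms.

We will use the following observation.

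> (∗) Suppose that $\varphi\equiv\sigma_\pi\pmod{p^i}$ and that block $z$ is good. Then the formulas of some center of $\mathcal F_i(z)$, applied to the corrected answers, give all but at most $C$ atom sums correctly modulo $p^{i+1}$.

Indeed, by (1), the set $S^*$ of correct rows belongs to $\mathcal F_i(z)$. By maximality it meets a center $S$ in at least $\beta N$ rows. Let $\zeta'$ witness that $S\in\mathcal F_i(z)$. By Lemma 11, $S\cap S^*$ determines all but at most $C$ atoms. On these atoms $\zeta'\equiv\zeta_z\pmod{p^{i+1}}$, and the formulas of $S$ return the coordinates of $\zeta'$.

*Plans.* For a guess $\varphi$, declare $0$ to be a *restart time*. The next restart time is the first $i$ at which more than a fraction $\gamma/2$ of the families $\mathcal F_i(z)$ differ from their values at the previous restart time. Each family can shrink at most $2^N$ times. So there are at most $K_0=\lceil1+2^{N+1}/\gamma\rceil$ restart times.

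The centers and formulas at a restart time form a *plan*. It is *in force* until the next restart time. The plan in force at time $i$ depends only on $\varphi\bmod p^i$.

For each other panel $\pi'$ of the layer, a plan defines $\Lambda$ maps $\Psi$ from guesses for $\sigma_\pi$ to guesses for $\sigma_{\pi'}$. Given a guess $\psi$, correct the answers using $\psi$ and apply the fixed formulas. Adding the appropriate atom sums gives, for each center of block $z$, an estimate of $g_z^{\pi',p}[x1_{R_{\pi'}}]$. Pad these lists with zeros and apply one of the causal maps of Lemma 10. Because the correction is multiplied by $p$,
$$\psi\equiv\psi'\pmod{p^i}\quad\Longrightarrow\quad\Psi(\psi)\equiv\Psi(\psi')\pmod{p^{i+1}}\qquad(i<a).\tag{2}$$

Suppose that $\pi$ is good, and take the plan in force at time $i$ for the true guess $\sigma_\pi$. At least a fraction $\gamma/2$ of the blocks are good and have the same family as at the last restart. By (∗), in each of them one center gives correct estimates for all but at most $C$ regions.

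At most $2C$ regions are spoiled in more than half of these blocks. Every other region has a correct estimate in at least a fraction $\gamma/4$ of all blocks. Lemma 10 therefore shows that, for all but at most $2C$ panels $\pi'\ne\pi$, some map of this plan satisfies
$$\Psi(\sigma_\pi)\equiv\sigma_{\pi'}\pmod{p^{i+1}}.\tag{3}$$

*The algorithm modulo $p^a$.* Keep a pool of guesses for every panel of the layer, initially $\{0\}$. In one round, try all of the following choices:

- two distinct panels $\pi,\pi'$ with prime $p$;
- a plan of a guess in the pool of $\pi$, and a plan of a guess in the pool of $\pi'$;
- maps $\Psi$ from $\pi$ to $\pi'$ and $\Psi'$ from $\pi'$ to $\pi$ belonging to these plans.

For each choice compute $\varphi=(\Psi'\circ\Psi)^a(0)$. Add $\varphi$ to the pool of $\pi$. Add its images under all maps of the chosen plan of $\pi$ to the pools of the other panels.

Perform $hK_0$ rounds. The pool sizes stay bounded in terms of $h,K_0,\Lambda$.

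Call $p$ *good* if at least $6C+2$ good panels have prime $p$. Assume that $p$ is good. Say that *precision $i$ is reached* if all but at most $2C$ pools contain a guess that is correct modulo $p^i$. Precision $0$ is reached initially.

Suppose precision $i<a$ is reached. Let $i'$ be the first restart time after $i$ among the true guesses of the panels with prime $p$. If there is none, let $i'=a$. At least $4C+2$ good panels with prime $p$ have a guess that is correct modulo $p^i$. For each of them, the next round tries the true plan in force at time $i$, and this plan is still in force at time $i'-1$.

Each such plan has at most $2C$ exceptions to (3) modulo $p^{i'}$. Since $\binom u2>2Cu$ for $u\ge4C+2$, there are two of these panels, $\pi$ and $\pi'$, neither of which is an exception for the other. For suitable $\Psi$ and $\Psi'$, equation (2) shows that each iteration gains a correct digit until the guess is correct modulo $p^{i'}$, after which it remains so. By (2) and (3), the round reaches precision $i'$. Hence precision $a$ is reached within $hK_0$ rounds.

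*Combining primes.* For every $J_0$ primes, combine the members of a panel's pools in all ways by the Chinese remainder theorem, using residues of least absolute value. The results form the panel's list. The product of the moduli is at least $n^2$, while the entries of $\sigma_\pi$ lie in $[-n,n]$.

If there are $J_0$ good primes, at most $2CJ_0\le\gamma h$ panels are missed. Otherwise the layer has at most $J_0h/J+(6C+2)J\le\gamma h$ good panels, and there is nothing to prove.

When $y=0$, every operation above produces zero. ∎

### 5.3 Approximating the Hidden Vector

**Lemma 13.** *In polynomial time one can compute $O(1)$ binary vectors such that every $v\in\mathcal L_\alpha(y)$ is within Hamming distance $n^{1-\kappa/10}$ of one of them. Moreover, every $x\in\{-1,0,1\}^n$ with $\operatorname{agr}(x,0)\ge\alpha$ has weight at most $n^{1-\kappa/10}$.*

*Proof.* Let $\operatorname{agr}(x,y)\ge\alpha$. Call a row *usable* if it is correct and its panel's side information is listed by Lemma 12. In a panel that is not good, at most a fraction $2\gamma$ of the rows is correct. So at least a fraction $\alpha-4\gamma$ of all rows, including discarded ones, is usable. By mixing, all but a fraction $\gamma^7$ of the positions have at least $(\alpha-5\gamma)D$ edges to usable rows.

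For a usable row put $y'=y_{z,b}+pI_{z,b}(\sigma_\pi)$. By (1),
$$y'=(H\zeta_z)_b+p^a\sum_jB^j(f_j\cdot x),\qquad |f_j\cdot x|\le B-1.$$
Since $P$ divides $B$,
$$\Big\lfloor\frac{y'}{p^aB^j}\Big\rfloor\equiv f_j\cdot x+\Big(H\Big\lfloor\frac{\zeta_z}{p^aB^j}\Big\rfloor\Big)_b+\delta\pmod P\tag{4}$$
for some $\delta\in\{-1,\dots,d\}$. This carry comes from at most $d$ fractional parts of entries of $\zeta_z/(p^aB^j)$, and from the lower digits, whose total has absolute value less than 1.

Fix a cluster, with symbols $u_c$ for $c\in\mathbb F_N$. Call $S\subseteq\mathbb F_N\times[D]$ *admissible* if every $c$ that occurs in $S$ occurs at least $(\alpha-5\gamma)D$ times. On the edges in $S$, equation (4) suggests the system
$$\Phi_{c,e}(u_c)+(H\Theta_e)_{b(c,e)}+\delta_{c,e}=o_{c,e}\qquad((c,e)\in S).\tag{5}$$
Here $o_{c,e}\in\mathbb F_P^{s'}$ is computed from the answers, and $b(\cdot,e)$ is the bijection given by the $e$th matching. The unknowns are $u_c\in\Sigma$, $\Theta_e\in\mathbb F_P^{d\times s'}$ and $\delta_{c,e}\in\{-1,\dots,d\}^{s'}$.

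We choose the maps $\Phi_{c,e}$ so that, for every admissible $S$ and all bijections, two solutions of (5) have different $u_c$ for fewer than $\gamma^7N$ of the indices $c$ occurring in $S$.

To see that such maps exist, choose them independently and uniformly. Fix $S$, the bijections, the differences of the carries, and a set $V$ of at least $\gamma^7N$ occurring indices. The number of these choices is independent of $P$. There are at most $P^{s|V|+dDs'}$ choices of nonzero differences of the $u_c$, $c\in V$, together with differences of the $\Theta_e$. Each choice satisfies the equations involving $V$ with probability at most $P^{-(\alpha-5\gamma)Ds'|V|}$. The total failure probability is therefore
$$O\big(P^{-\gamma^8NDs'/2}\big)<1.$$
Exhaustive search finds suitable maps in time $P^{O(1)}$.

For each cluster, the decoder tries every admissible $S$ that avoids discarded rows, and every choice of listed side information for the adjacent blocks. It finds one solution of (5) by exhaustive search, if there is one, preferring the zero solution. This gives each position a list of at most $2^{DN}\Lambda_1^D$ symbols. We use this list size in Lemma 9.

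One of the trials uses the true side information wherever it is listed, and takes $S$ to be the usable edges at the positions having at least $(\alpha-5\gamma)D$ of them. In that trial the true symbols are part of a solution. Consequently at most $2\gamma^7mN^2\le\gamma^6K'$ symbols are missing from their lists.

Lemma 9 now approximates the vector of chunks, up to $O(n^{1-\kappa/9})$ symbols. For binary $x$, expanding each recovered chunk in binary proves the first assertion.

If $y=0$, all lists are contained in $\{0\}$, so the only approximation is $0$. A nonzero chunk with entries in $\{-1,0,1\}$ has a nonzero value modulo $P$. This proves the second assertion. ∎

### 5.4 Correcting the Remaining Entries

**Lemma 14.** *Given $y$ and $\hat v\in\{0,1\}^n$, one can compute in polynomial time a set containing every binary $v$ that is within distance $n^{1-\kappa/10}$ of $\hat v$ and has $\operatorname{agr}(v,y)\ge7\gamma$. Moreover, if $x\in\{-1,0,1\}^n$ has weight at most $2n^{1-\kappa/10}$ and $\operatorname{agr}(x,0)\ge7\gamma$, then its weight is less than $8C$.*

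*Proof.* We treat both assertions together. For the first take $x=v$. For the second take $y=0$ and $\hat v=0$.

Call a group *good* if at least a fraction $6\gamma$ of its rows is correct. At least $\gamma\mu$ groups are good, and in each of them at least a fraction $5\gamma$ of the blocks is good.

Fix a good group. Each triple $(l,z,p)$ corresponds to $h/J$ blocks, one in each panel of layer $l$ with prime $p$. Good blocks that are alone in their triple account for at most a fraction $J/h\le\gamma$ of all blocks. Hence, for some $p$, at least a fraction $4\gamma$ of the pairs $(l,z)$ have two good blocks with that prime.

The centers of $\mathcal F_0$ require no side information. Take one center from block $z$ in each of two panels $\pi\ne\pi'$ of layer $l$ with prime $p$. For any cell $Y$, they give an estimate of $g^p_{l,z}[x1_Y]$ modulo $p$: use the atoms of $\pi$ for coins outside $R_\pi$, and the atoms of $\pi'$ for coins inside $R_\pi$. There are at most $L$ estimates for each pair $(l,z)$.

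If both blocks are good, then by (∗) one pair of centers is correct for all but at most $2C$ cells. Thus, apart from at most $4C$ exceptional cells, every cell has a correct estimate for at least a fraction $2\gamma$ of the pairs $(l,z)$.

For each such cell, Lemma 10 lists $T_p(x1_Y)\bmod p$. Subtract $T_p(\hat v1_Y)$ and apply Lemma 7(b). This recovers $(x-\hat v)1_Y$, whose entries lie in $\{-1,0,1\}$. Trying all primes, we obtain at most $J\Lambda$ candidates for each cell of each group. In a good group, at most $4C$ cells lack their true candidate.

In each good group, enlarge the set of exceptional cells to exactly $4C$ cells. Call a coin *uncovered* if it lies in an exceptional cell in every good group. Consider the universe of pairs (good group, exceptional cell). Each uncovered coin defines a subset of density $1/(4C)$. Two such subsets intersect with density at most
$$\frac{2\mu/h}{4C\gamma\mu}\le\frac1{32C^2}.$$
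By Lemma 4, fewer than $8C$ coins are uncovered.

For every cell of every group, choose a candidate or choose "unknown". There are at most $(J\Lambda+1)^{h\mu}=n^{O(1)}$ choices. Whenever the chosen candidates are consistent and leave fewer than $8C$ entries unknown, fill those entries in all possible ways. This proves the first assertion.

If $y=0$ and $\hat v=0$, all candidates are zero. Then $x$ vanishes outside the uncovered coins, which proves the second assertion. ∎

### 5.5 Proof of the Main Results

*Proof of Theorem 1.* The construction and the bound on $k$ are given in Section 5.1.

(a) Apply Lemma 14 to each vector from Lemma 13. Keep the candidates whose agreement with the original $y$ is at least $\alpha$.

For the other parts we need one further property of $M$. Put $\nu=\lceil(9C/\gamma)^2\rceil$.

> (∗∗) On any set $V$ of at most $8C\nu$ coins, a random row of $M$ is within total variation distance $3\gamma$ of uniform.

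Each coin lies in the supports of $O(r)$ blocks. So $V\subseteq R_0$ in all but an $o(1)$ fraction of the layers. In all but a fraction $|V|^2/h\le\gamma$ of the groups, its coins lie in different cells. When both conditions hold, they lie in different atoms, and property 2 of Lemma 11 proves (∗∗).

(c) Put $x=v-v'$, so that $\operatorname{agr}(x,0)\ge\alpha$. By Lemmas 13 and 14, its weight $w$ is less than $8C$. If $w\ge1$, then (∗∗) gives
$$\alpha-3\gamma\le2^{-w}\binom w{\lfloor w/2\rfloor}\le\min\Big\{\frac12,\sqrt{\frac2{\pi w}}\Big\}.$$
Since $\alpha-3\gamma\ge0.8\alpha$, we get $w<1/\alpha^2$. If $\alpha>1/2$, the displayed inequality is impossible, so $w=0$.

(b) Consider the members of $\mathcal L_\alpha(y)$ that are close to one fixed vector from Lemma 13. Suppose two of them are at distance at least $8C$. By Lemma 14, their sets of correct rows intersect with density less than $7\gamma\le\alpha^2/2$. By Lemma 4, a maximal family with pairwise distances at least $8C$ has fewer than $2/\alpha$ members. The balls of radius $8C-1$ around its members cover all the vectors under consideration. This proves the first statement.

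Now let $\alpha>1/2$. If one ball contains sufficiently many list members, apply the Erdős–Rado sunflower lemma [13] to the sets on which they differ from its center. We obtain list members $v_*+x_1,\dots,v_*+x_\nu$, where the $x_i$ have disjoint nonempty supports of size less than $8C$.

For a uniformly random $(0,1)$-vector $u$, the values $u\cdot x_i$ are independent. They lie in a set of at most $17C$ integers, and each takes any given value with probability at most $1/2$. The fraction of indices $i$ taking a given value has standard deviation at most $1/(2\sqrt\nu)$. So the expected largest fraction sharing one value is at most
$$\frac12+\frac{17C}{2\sqrt\nu}\le\frac12+\gamma.$$
In each row of $M$, the list members that agree with $y$ share one value. By (∗∗), their average agreement is at most $1/2+4\gamma<\alpha$, a contradiction. Hence each ball contains $O(1)$ list members. ∎

*Proof of Theorem 2.* Apply Theorem 1 with $\alpha=1-\rho$. The list contains $v$. Output a member $v'$ of largest agreement with $y$. It disagrees with at most $e_1$ of the answers that were not erased. Hence $Mv$ and $Mv'$ agree in at least $k-2e_1-e_2\ge\alpha k$ coordinates, and Theorem 1(c) applies. ∎
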